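# A Short Convergence Proof for the Piecewise Convexification Method in Bilevel Programming

Claude

*Autonomous unpublished manuscript*

**Abstract** Li's piecewise convexification method approximates a bilevel program with a nonconvex, box-constrained follower's problem by subdividing the box. Its main theorem says that limits of global solutions of the approximate problems solve the original problem. We prove this by passing to the limit in two inequalities. The proof assumes only that the data are continuous and that the diameters of the sub-boxes tend to zero. Three hypotheses of the original theorem are thus removed: lower semicontinuity of the follower's solution map, Lipschitz continuity of the follower's objective, and a uniform approximation condition. When the follower's objective is differentiable, the same proof covers the Karush-Kuhn-Tucker reformulation, whatever the convexification parameters. An example shows that the whole sequence of iterates need not converge.

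**Keywords** Bilevel programs · Piecewise convexification · Outer approximation · Equilibrium constraints

**Mathematics Subject Classification (2010)** 90C26 · 90C30 · 90C33

## 1 Introduction

This note concerns the bilevel program

$$\min_{x,y}\ F(x,y)\quad\text{s.t.}\quad x\in X,\ \ y\in\psi(x),\tag{1}$$

where $X=\{x\in\mathbb R^d:G(x)\le0\}$ and $\psi(x)$ is the set of global solutions of the follower's problem

$$\min_y\ f(x,y)\quad\text{s.t.}\quad y\in Y=[\underline Y,\overline Y]\subset\mathbb R^m.\tag{2}$$

Throughout, $F,f:\mathbb R^d\times\mathbb R^m\to\mathbb R$ and $G:\mathbb R^d\to\mathbb R^p$ are continuous, and $S$ is the set of global solutions of (1)-(2).

When $f(x,\cdot)$ is nonconvex, the Karush-Kuhn-Tucker (KKT) conditions do not characterize $\psi(x)$. Li [1] therefore subdivides $Y$, convexifies $f$ on each piece by the $\alpha$BB method [3], and requires $y$ to be at least as good for the follower as a solution of each convexified problem. The main theorem, [1, Theorem 3.1], states that limits of global solutions of these approximations belong to $S$. Its proof establishes lower and upper convergence of a sequence of set-valued maps through four lemmas and two propositions. It then invokes an external stability result for marginal functions. All comparisons below refer to [1]; the text of the related journal article [2] was not available to us.

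Our proof follows the classical outer approximation argument: a limit of minimizers of relaxations is optimal as soon as it is feasible. We claim no novelty for this principle. It underlies the exchange and discretization methods of semi-infinite programming; see Blankenship and Falk [4] and Reemtsen [5]. In bilevel programming, Mitsos, Lemonidis and Barton [6] obtain relaxations from upper bounds on the follower's optimal value, and Lin, Xu and Ye [7] relax the value function constraint by a tolerance. Royset [8] proves stability of a lifted formulation in which $Y$ is replaced by subsets independent of $x$. Jiang, Tsaknakis, Khanduri and Hong [9] estimate the error of a sampled value function under Lipschitz assumptions.

In Li's method the comparison points move with $x$, possibly discontinuously. Our observation is that this motion is harmless, because each point stays in its own small box. We therefore need no convergence theory for set-valued maps. We also avoid the two steps that a proof through tolerances would take, namely an error estimate for the follower's value function and a continuity property of that function. The proof of Theorem 3.1 uses no lemma and no result from the works cited.

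Section 2 fixes notation. Section 3 defines the approximate problems and proves the main theorem. Section 4 applies it to the algorithm, and Section 5 gives two examples.

## 2 Preliminaries

### 2.1 Subdivisions

A box is a set $[a,b]\subset\mathbb R^m$ with $a<b$ componentwise. For each $n$, let

$$\Upsilon^n=\{Y_n^k=[a_n^k,b_n^k]:k\in K^n\}$$

be a subdivision of $Y$ into finitely many boxes, and put $\gamma_n=\max_{k\in K^n}\|b_n^k-a_n^k\|$. Every point of $Y$ lies in some box of $\Upsilon^n$, and two points of the same box are at distance at most $\gamma_n$. The subdivisions need not be nested, and the number of boxes is arbitrary.

### 2.2 The $\alpha$BB Method

Given real parameters $\rho_n^k$, define

$$f_n^k(x,z)=f(x,z)+\frac{\rho_n^k}{2}\langle a_n^k-z,\ b_n^k-z\rangle .$$

In [1], $f$ is twice continuously differentiable in its second argument, and $\rho_n^k\ge0$ is chosen large enough to make $f_n^k(x,\cdot)$ convex on $Y_n^k$. Our results hold for this choice and for any other.

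## 3 Reformulation and Relaxation

### 3.1 Approximation Method

Let $\omega_n^k(x)$ be the set of minimizers of $f_n^k(x,\cdot)$ on $Y_n^k$. A continuous function attains its minimum on a box, so

$$\emptyset\ne\omega_n^k(x)\subseteq Y_n^k\qquad\text{for all }x\in X,\ k\in K^n.\tag{3}$$

Define

$$\Omega_n(x)=\{y\in Y:\text{ for each }k\in K^n\text{ there is }z\in\omega_n^k(x)\text{ with }f(x,y)\le f(x,z)\}.\tag{4}$$

The approximate problem, numbered (18)-(17) in [1], is

$$\min_{x,y}\ F(x,y)\quad\text{s.t.}\quad x\in X,\ \ y\in\Omega_n(x).\tag{5}$$

Let $S_n$ be its set of global solutions.

### 3.2 Convergence Analysis

**Assumption 3.1** $\gamma_n\to0$ as $n\to\infty$.

**Theorem 3.1** *Let $F$, $f$ and $G$ be continuous, and let Assumption 3.1 hold. If $(x_n,y_n)\in S_n$ and $(x_n,y_n)\to(\bar x,\bar y)$, then $(\bar x,\bar y)\in S$.*

**Proof** *Feasibility.* The set $X\times Y$ is closed, so it contains $(\bar x,\bar y)$. Fix $v\in Y$, and for each $n$ choose a box of $\Upsilon^n$ containing $v$. Since $y_n\in\Omega_n(x_n)$, this box contains a point $w_n$ with

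$$f(x_n,y_n)\le f(x_n,w_n).$$

As $\|w_n-v\|\le\gamma_n\to0$, passing to the limit gives $f(\bar x,\bar y)\le f(\bar x,v)$. Since $v$ was arbitrary, $\bar y\in\psi(\bar x)$.

*Optimality.* Let $x\in X$ and $y\in\psi(x)$. Then $f(x,y)\le f(x,z)$ for all $z\in Y$, so $y\in\Omega_n(x)$ for every $n$ by (3) and (4). Since $(x_n,y_n)$ solves (5),

$$F(x_n,y_n)\le F(x,y).$$

Passing to the limit gives $F(\bar x,\bar y)\le F(x,y)$. Hence $(\bar x,\bar y)\in S$. $\square$

**Remark 3.1** Theorem 3.1 contains [1, Theorem 3.1]. That theorem draws the same conclusion for smooth data from Assumption 3.1 and three more hypotheses:

- (a) $\psi$ is lower semicontinuous at $\bar x$;
- (b) $f$ is Lipschitz continuous on $X\times Y$;
- (c) for $y\in\Omega_n(x)$ and $z_k\in\omega_n^k(x)$, the gap $|f(x,y)-\min_kf(x,z_k)|$ tends to zero, uniformly in $y$ and locally uniformly in $x$ [1, Assumption 3.2].

In [1], $S_n$ is also described through the marginal function $\eta_n(x)=\inf_{y\in\Omega_n(x)}F(x,y)$, by the conditions $F(x,y)=\eta_n(x)=\inf_X\eta_n$ on a feasible pair. These say exactly that $(x,y)$ solves (5) globally. The same holds for $S$.

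**Remark 3.2** The proof uses nothing about $\omega_n^k(x)$ except (3). Theorem 3.1 therefore holds with any nonempty subsets of the boxes $Y_n^k$ in place of the sets $\omega_n^k(x)$, however they depend on $x$. The proof is also unchanged if the inequality in (4) is imposed for every $z\in\omega_n^k(x)$. So both readings of [1, (17)] are covered when the minimizers are not unique.

## 4 Algorithm and Convergence

Suppose now that $f$ is differentiable in $y$. At iteration $n$, Algorithm 4.2 of [1] solves the following mathematical program with equilibrium constraints, in the variables $x$, $y$ and $(z_k,\lambda_k,\mu_k)_{k\in K^n}$:

$$\begin{aligned}\min\ \ &F(x,y)\\ \text{s.t.}\ \ &x\in X,\ \ y\in Y,\ \text{ and for all }k\in K^n:\\ &f(x,y)\le f(x,z_k),\\ &\nabla_zf_n^k(x,z_k)-\lambda_k+\mu_k=0,\\ &0\le\lambda_k\perp(z_k-a_n^k)\ge0,\qquad0\le\mu_k\perp(b_n^k-z_k)\ge0.\end{aligned}\tag{6}$$

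It then forms $\Upsilon^{n+1}$ by splitting boxes at the points $z_k$ or at their barycenters. As in [1], Assumption 3.1 is a hypothesis on the subdivisions generated. The splitting rule plays no other part in the next theorem.

**Theorem 4.1** *Let $F$, $f$ and $G$ be continuous, let $f$ be differentiable in $y$, and let Assumption 3.1 hold. For each $n$, let $(x_n,y_n)$ be the $(x,y)$-part of a global solution of (6), with arbitrary real parameters $\rho_n^k$.*

1. *Every accumulation point of $\{(x_n,y_n)\}$ belongs to $S$.*
2. *If $\{x_n\}$ is bounded, then $S\neq\emptyset$ and $\operatorname{dist}((x_n,y_n),S)\to0$. If, in addition, $S$ is a single point, the whole sequence converges to it.*

**Proof** Let $Z_n^k(x)$ be the set of points $z_k$ that satisfy the last two lines of (6) for some $\lambda_k,\mu_k$. These constraints give $Z_n^k(x)\subseteq Y_n^k$.

To see that this set is nonempty, take $z\in\omega_n^k(x)$ and put $g=\nabla_zf_n^k(x,z)$. Minimality forces $z_j=(a_n^k)_j$ when $g_j>0$, and $z_j=(b_n^k)_j$ when $g_j<0$. The multipliers $\lambda_k=\max\{g,0\}$ and $\mu_k=\max\{-g,0\}$, taken componentwise, then show that $z\in Z_n^k(x)$.

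Projected onto $(x,y)$, problem (6) is problem (5) with $Z_n^k$ in place of $\omega_n^k$. Assertion 1 follows from Theorem 3.1 and Remark 3.2, applied to a convergent subsequence.

If $\{x_n\}$ is bounded, so is $\{(x_n,y_n)\}$. By assertion 1, every subsequence then has a further subsequence converging to a point of $S$. This proves assertion 2. $\square$

**Remark 4.1** Assertion 1 is the convergence statement announced in the abstract of [1]. The wording of [1, Theorem 4.1] goes further: it asserts convergence of the whole sequence, without assuming boundedness or uniqueness. Read literally, that assertion is false, as Example 5.2 shows.

## 5 Examples

The first example shows that removing hypothesis (a) matters for a test problem of [1] itself.

**Example 5.1** ([1, Example 5.3]) Let $X=Y=[-1,1]$ and

$$F(x,y)=\left(x-\tfrac14\right)^2+y^2,\qquad f(x,y)=\tfrac13y^3-xy.$$

Since $\partial_yf=y^2-x$, the only possible minimizers of $f(x,\cdot)$ on $Y$ are $-1$ and, for $x>0$, $\sqrt x$. The identity

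$$f(x,y)-f(x,-1)=(y+1)\left[\tfrac13\left(y-\tfrac12\right)^2+\tfrac14-x\right]$$

then gives

$$\psi(x)=\begin{cases}\{-1\},&x<\frac14,\\ \{-1,\frac12\},&x=\frac14,\\ \{\sqrt x\},&x>\frac14.\end{cases}$$

We have $F(\frac14,\frac12)=\frac14$, and $F\ge y^2>\frac14$ at every other feasible point. Thus $S=\{(\frac14,\frac12)\}$.

The map $\psi$ is not lower semicontinuous at $\frac14$, so the convergence theorems of [1] do not apply at the solution. By Theorem 4.1, the $(x,y)$-parts of any global solutions of (6) converge to $(\frac14,\frac12)$ whenever $\gamma_n\to0$.

**Example 5.2** Let $X=Y=[-1,1]$, $F(x,y)=y^2-x^2$, $f\equiv0$ and $\rho_n^k=1$. Then $\psi(x)=\Omega_n(x)=Y$ for all $x$, and hypotheses (a)-(c) hold everywhere.

The only KKT point in each interval is its midpoint. The algorithm of [1] therefore bisects every interval, and Assumption 3.1 holds. At each iteration, the optimal pairs $(x,y)$ of (6) are $(1,0)$ and $(-1,0)$, and the algorithm may return either. So $(x_n,y_n)=((-1)^n,0)$ is an admissible sequence of iterates. It does not converge, although both of its accumulation points belong to $S$.

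## 6 Conclusions

For continuous data and sub-boxes whose diameters tend to zero, limits of global solutions of the piecewise convexified problems solve the bilevel program. Two facts suffice: every approximate problem is a relaxation, and every sub-box supplies a comparison point. Convexification makes the KKT conditions describe the minimizers on each box, but convergence does not depend on it. The results concern global solutions only, and make no claim about local solutions or stationary points of (6).
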